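\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\Ed}{\mathcal{E}}

\title[Exact rates for an integrated periodogram]{Exact rates in the central limit theorem for an integrated periodogram via second-order trace asymptotics}
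\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the leading term of the Wasserstein, total variation and Kolmogorov distances between an integrated periodogram of a stationary Gaussian sequence and its normal limit. The spectral density and the weight vary regularly at the origin, with indices $-\alpha$ and $-\beta$, and $d=\alpha+\beta\le\frac12$. The bound $n^{d-1/2+\eta}$ of Ben Hariz, Bui and Esstafa is replaced by an explicit multiple of $n^{-1/2}$ for $d<\frac14$, and of $n^{2d-1}$ times a slowly varying factor for $\frac14<d<\frac12$. The second constant vanishes exactly on two symmetric curves of the $(\alpha,\beta)$-plane, along which convergence is faster. We need only mean-square H\"older regularity of order larger than $\min(\frac14,\frac12-d)$, and this threshold is optimal. For the variance-standardized statistic no smoothness is needed.
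\end{abstract}

\maketitle

\section{Introduction}
Throughout, $(X_t)_{t\in\mathbb Z}$ is a real stationary Gaussian sequence with mean zero and spectral density $f$, and $g$ is a real even weight on $(-\pi,\pi)$. We study the statistic
\begin{equation}\label{eq:Fn}
F_n=\sqrt n\int_{-\pi}^{\pi}g(\lambda)\big(I_n(\lambda)-\E[I_n(\lambda)]\big)\dd\lambda,
\qquad
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\ii t\lambda}\Big|^2 .
\end{equation}
Write $\widehat h(k)=\frac1{2\pi}\int_{-\pi}^\pi h(\lambda)e^{-\ii k\lambda}\dd\lambda$ and $T_n(h)=(\widehat h(t-s))_{1\le t,s\le n}$. The vector $X=(X_1,\dots,X_n)^\top$ has covariance matrix $2\pi T_n(f)$, and $F_n$ is the quadratic form $n^{-1/2}X^\top T_n(g)X$ minus its mean.

Under long memory, $f$ and $g$ behave at the origin like $|\lambda|^{-\alpha}$ and $|\lambda|^{-\beta}$, up to slowly varying factors, and the limit law depends on $d=\alpha+\beta$. Fox and Taqqu \cite{FT} proved asymptotic normality for $d<\frac12$. See \cite{Avram,GiS} for other sufficient conditions, \cite{GS} for $d=\frac12$, and \cite{TT} for non-central limits when $d>\frac12$. The cumulants of $F_n$ are multiples of $\Tr(T_n(f)T_n(g))^p$, and the approximation of these traces by integrals is surveyed in \cite{GST}. For symbols of class $C^1$ away from the origin and $pd<1$, the error is $O(n^{pd_++\eta})$ for every $\eta>0$, where $d_+=\max(d,0)$. This was stated by Lieberman and Phillips \cite{LP04}, who also found the second-order term for $p=1$, and a complete proof is due to Takabatake \cite{Tak}. Recently Ben Hariz, Bui and Esstafa \cite{BBE} gave the bound $O(n^{d-1/2+\eta})$ for the Wasserstein distance between $F_n$ and its limit, under a local Lipschitz condition.

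We determine the leading term of this distance, with its constant. It results from a competition between the third cumulant and the error in the variance, so the main task is to find the second-order term of $\Tr(T_n(f)T_n(g))^p$ for $p\ge2$. We do so by cutting $f$ and $g$ into dyadic pieces, starting from frequency $1/n$. For $p=2$ we evaluate the coefficient by analytic continuation in $(\alpha,\beta)$, and we locate its zeros by a convexity argument for Schatten norms.

\section{Model setting and main result}\label{sec:setup}
We assume that $f\ge0$ and $g$ are even, bounded outside every neighbourhood of $0$, and that
\begin{equation}\label{ass:RV}
f(\lambda)=|\lambda|^{-\alpha}L_f(\lambda),\qquad g(\lambda)=|\lambda|^{-\beta}L_g(\lambda),\qquad \alpha,\beta<1,\qquad d:=\alpha+\beta\le\tfrac12,
\end{equation}
with $L_f,L_g$ slowly varying at $0$. Thus $f$ and $g$ are positive near $0$; elsewhere $f$ may vanish and $g$ may change sign. Fix $x_0>0$ such that both are bounded away from zero on compact subsets of $(0,x_0]$, and define for $x>0$ the envelopes
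\[
u(x)=f(x\wedge x_0),\qquad v(x)=g(x\wedge x_0),\qquad w=uv,\qquad w_n=w(1/n).
\]
For large $n$ we have $w_n=n^dL_f(1/n)L_g(1/n)$. Smoothness is measured, for $0<t\le1$, by
\[
\Omega(t)=\sup_{\substack{0<x<\pi\\0<z\le tx}}\frac1x\int_{[x,2x]\cap(0,\pi-z)}
\Big(\frac{|f(\lambda+z)-f(\lambda)|^2}{u(x)^2}+\frac{|g(\lambda+z)-g(\lambda)|^2}{v(x)^2}\Big)\dd\lambda ,
\]
and our H\"older condition of order $s\ge0$ is
\begin{equation}\label{ass:H}
\Omega(t)\le Ct^{2s}.
\end{equation}
It always holds with $s=0$. For $s\le\frac12$ it allows jumps away from the origin.

Let $N$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We write $d_*$ for any of the distances $d_W$ (1-Wasserstein), $d_\Kol$ (Kolmogorov) and $d_\TV$ (total variation). To each of them corresponds a norm $\Ed_*$ on $\R^2$: with $q(x)=\big(\frac\delta2x+\frac\gamma6(x^2-1)\big)\varphi(x)$,
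\[
\Ed_W(\delta,\gamma)=\int_\R|q|,\qquad \Ed_\Kol(\delta,\gamma)=\sup_\R|q|,\qquad \Ed_\TV(\delta,\gamma)=\frac12\int_\R|q'|.
\]

Two constants appear in the result. For $0<d<\frac12$, set
\begin{equation}\label{eq:tau2}
\tau_2(\alpha,\beta)=-\frac{\Lambda(\alpha,\beta)}{8d(1-2d)\cos^2(\pi\alpha/2)\cos^2(\pi\beta/2)},
\end{equation}
where $\Lambda(\alpha,\beta)=\Gamma(d)^{-2}+U(\alpha,\beta)+U(\beta,\alpha)$ and, with $(x)_k$ the rising factorial,
\[
U(\alpha,\beta)=\frac1{\Gamma(\beta)\Gamma(d+\alpha)}+\frac1{\Gamma(\alpha)\Gamma(\beta)^2}\sum_{k\ge0}\frac{(1-\beta)_k}{(d+k)\,\Gamma(\alpha+k+1)} .
\]
For $d>\frac13$, set $\tau_3(\alpha,\beta)=\Tr(KK^*)^3$, where $K$ is the operator on $L^2(\R)$ with kernel
\[
|x|^{-\alpha/2}\,\frac{\sin((x-y)/2)}{\pi(x-y)}\,|y|^{-\beta/2}.
\]
Lemma~\ref{lem:const} shows that $0<\tau_3<\infty$. Finally, let
\[
V_n=\Var(F_n),\qquad \sigma_n^2=8\pi\int_{1/n}^\pi(fg)^2,\qquad \sigma_0^2=4\pi\int_{-\pi}^\pi(fg)^2,
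\]
let $Z=\sigma_0N$ when $\sigma_0<\infty$, and put
\[
\gamma_n=\begin{cases}64\pi^2n^{-1/2}\int_{1/n}^\pi(fg)^3,& d\le\frac13,\\[3pt] 64\pi^3\tau_3\,n^{-3/2}w_n^3,& d>\frac13,\end{cases}
\qquad
\delta_n=\begin{cases}0,&d<\frac14,\\ 8\pi^2\tau_2\,w_n^2/n,&\frac14\le d<\frac12,\\ \sigma_n^2-\sigma_0^2,&d=\frac12.\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume \eqref{ass:RV}, and let $d_*$ be any of the three distances.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Without any smoothness assumption,
\[
d_*\big(F_n/\sqrt{V_n},N\big)=(1+o(1))\,\Ed_*\big(0,\gamma_n/\sigma_n^3\big)+o(n^{-1/2}).
\]
\item Suppose that $\sigma_0<\infty$, which is automatic for $d<\frac12$, and that \eqref{ass:H} holds for some $s>\min(\frac14,\frac12-d)$. Then
\[
d_*(F_n/\sigma_0,N)=(1+o(1))\,\Ed_*\big(\delta_n/\sigma_0^2,\gamma_n/\sigma_0^3\big)+o\big(n^{-1/2}+w_n^2/n\big).
\]
In particular,
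\begin{align}
\sqrt n\,d_W(F_n,Z)&\longrightarrow\frac{64\pi^2}{3\sqrt{2\pi e}\,\sigma_0^2}\Big|\int_{-\pi}^\pi(fg)^3\Big|&&\text{if }d<\tfrac14,\label{eq:low}\\
\frac{n^{1-2d}\,d_W(F_n,Z)}{L_f(1/n)^2L_g(1/n)^2}&\longrightarrow\frac{8\pi^2}{\sqrt{2\pi}\,\sigma_0}\,|\tau_2(\alpha,\beta)|&&\text{if }\tfrac14<d<\tfrac12.\label{eq:high}
\end{align}
\item For each $d\in(0,\frac12)$ there is a number $\alpha_c(d)\in(d,1)$ such that $\tau_2(\alpha,\beta)$ is negative, zero or positive according as $\max(\alpha,\beta)$ is smaller than, equal to or larger than $\alpha_c(d)$. If $\max(\alpha,\beta)=\alpha_c(d)$ and $L_f,L_g$ are Lipschitz on $(0,\pi)$, then \textup{(i)} remains true with $\sigma_0$ in place of $\sqrt{V_n}$.
\item For all $d\in(-1,\frac12)$ and $0<s<\min(\frac14,\frac12-d)$, there are $f,g$ satisfying \eqref{ass:RV} and \eqref{ass:H} for which $d_*(F_n/\sigma_0,N)\asymp n^{-2s}$. Hence the threshold in \textup{(ii)} cannot be lowered.
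\end{enumerate}
\end{theorem}

For FARIMA processes and fractional Gaussian noise, $L_f$ is Lipschitz. When $L_f$ and $L_g$ are Lipschitz and $g\ge0$, the exact orders are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
 & d\le\frac14&\frac14<d<\frac13&d=\frac13&\frac13<d<\frac12&d=\frac12\\ \hline
F_n/\sqrt{V_n}& n^{-1/2}&n^{-1/2}&n^{-1/2}\log n&n^{3d-3/2}&(\log n)^{-3/2}\\
F_n/\sigma_0& n^{-1/2}&n^{2d-1}&n^{-1/3}&n^{2d-1}&\text{($\sigma_0=\infty$)}
\end{array}
\]
The only exceptions are the two curves $\max(\alpha,\beta)=\alpha_c(d)$, on which the second row is replaced by the first.

The rate in \cite[Theorem~2.1]{BBE} is stated for $\alpha,\beta\in(-1,1)$ and $d<\frac12$, under a pointwise condition which implies $g\ge0$ and \eqref{ass:H} with $s=1$. Part (ii) therefore applies in that setting. It improves $n^{d-1/2+\eta}$ to $n^{-1/2}$ for $0\le d<\frac14$, and doubles the exponent for $\frac14\le d<\frac12$. By \eqref{eq:low}, the order $n^{-1/2}$ cannot be improved when $g\ge0$, so for $d<0$ the bound of \cite{BBE} has to be read with $d_+$ in place of $d$.

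Some parts of Theorem~\ref{thm:main} can be reached by combining earlier results. The trace estimates of \cite{FT,Tak} and the optimal fourth moment theorem \cite{NP15} give the upper bound $O(n^{-1/2}+n^{2d-1+\eta})$ in total variation for $C^1$ symbols. Together with a one-term Edgeworth expansion \cite{NP09,MPS}, these estimates also lead to (i) for $d<\frac13$ and a.e.\ continuous symbols, and to (ii) for $d<\frac14$ and $C^1$ symbols. For $g\equiv1$, orders of magnitude were studied in \cite{BBNP,NP15,NV,EV}. To our knowledge, the following are new: the equivalents for a general weight in (i) when $d\ge\frac13$ and in (ii) when $d\ge\frac14$, formula \eqref{eq:tau2}, the exceptional curves, and the smoothness threshold.

\begin{remark}
The theorem may give only a little-$o$ bound in two degenerate situations. One is $\int(fg)^3=0$, which requires $g$ to change sign. The other is $\tau_2=0$ with slowly varying factors that are not Lipschitz.
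\end{remark}

\begin{remark}
For fractional Gaussian noise with Hurst index $\frac23$ and $g\equiv1$, part (i) gives the order $n^{-1/2}\log n$. The order $n^{-1/2}\log^2n$ reported in \cite{NV}, following \cite{BBNP}, is thus only an upper bound. This can be checked directly. The covariance satisfies $r(k)\asymp(1+|k|)^{-2/3}$, so $\sum_{k=0}^mr(k)r(m-k)r(m)\asymp(1+m)^{-1}$, and therefore $\Tr\,T_n(f)^3\asymp n\log n$.
\end{remark}

\section{Application to the Whittle estimator}\label{sec:whittle}
Asymptotic normality of the Whittle estimator in a one-parameter model is derived in \cite[Section~3]{BBE}. Our estimates give the Berry--Esseen rate and its constant. For Edgeworth expansions of Whittle estimators under long memory, see \cite{AL,LP05}.

\begin{proposition}
Let $f_\alpha(\lambda)=|\lambda|^{-\alpha}L(\lambda)$, where $L$ is even, slowly varying at $0$, positive and $C^1$ on $(0,\pi]$, with $|\lambda L'(\lambda)|\le CL(\lambda)$. Let $f=f_{\alpha_0}$, with $\alpha_0$ interior to a compact interval $\mathcal A\subset(-1,1)$, and let $\widehat\alpha_n$ minimize $Q_n(\alpha)=\frac1{2\pi}\int_{-\pi}^\pi(\log f_\alpha+I_n/f_\alpha)$ over $\mathcal A$. With $\mathcal I=\frac1{4\pi}\int_{-\pi}^\pi\log^2|\lambda|\dd\lambda$,
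\[
\frac{\sqrt n}{\log^2n}\,d_\Kol\big(\sqrt{n\mathcal I}\,(\widehat\alpha_n-\alpha_0),N\big)\longrightarrow\frac{\alpha_0\tan(\pi\alpha_0/2)}{4\pi\sqrt{2\pi\mathcal I}} .
\]
\end{proposition}

\begin{proof}
All estimates below are uniform in $|x|\le\log n$. Put $c_0=\alpha_0\tan(\pi\alpha_0/2)$ and $\epsilon=x/\sqrt{n\mathcal I}$, and use in \eqref{eq:Fn} the weight $g(\lambda)=|\lambda|^\epsilon\log|\lambda|/(2\pi f(\lambda))$. Since $Q_n$ is a.s.\ strictly convex, $\widehat\alpha_n\le\alpha_0+\epsilon$ if and only if $Q_n'(\alpha_0+\epsilon)\ge0$. Moreover $\sqrt n\,Q_n'(\alpha_0+\epsilon)=F_n+m_n$, where
\[
m_n=\frac{\sqrt n}{2\pi}\int_{-\pi}^\pi(|\lambda|^\epsilon-1)\log|\lambda|\dd\lambda+\frac{2\pi\Delta_n}{\sqrt n},
\qquad
\Delta_n=\Tr\,T_n(f)T_n(g)-\frac n{2\pi}\int_{-\pi}^\pi fg .
\]
We apply Remark~\ref{rem:env} with the envelopes $\lambda^{-\alpha_0-\eta}$ and $\lambda^{\alpha_0-\eta}$, for a small $\eta>0$, and with $s=1$. By \eqref{eq:cum}, this gives $V_n=4\mathcal I+O((1+|x|)n^{-1/2})$, $\kappa_3(F_n)=O(n^{-1/2})$ and $\kappa_4(F_n)=O(n^{-1})$. Lemma~\ref{lem:edge} then yields
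\begin{equation}\label{eq:wh}
\PP(\widehat\alpha_n\le\alpha_0+\epsilon)=\Phi\Big(x+(1+o(1))\frac{\pi\Delta_n}{\sqrt{n\mathcal I}}+O\Big(\frac{1+x^2}{\sqrt n}\Big)\Big)+O(n^{-1/2}).
\end{equation}

It remains to evaluate $\Delta_n$. Let $k_n(z)=(1-\cos nz)/(8\pi^2\sin^2(z/2))$, whose integral over a period is $n/(2\pi)$. Then $\Delta_n=-\frac12\iint(f(\lambda)-f(\mu))(g(\lambda)-g(\mu))k_n(\lambda-\mu)\dd\lambda\dd\mu$. By symmetry, $\Delta_n=-2\int_0^\pi G_n(\lambda)\lambda^{-1}\dd\lambda$, where
\[
G_n(\lambda)=\int_0^1\big(f(\lambda)-f(\lambda t)\big)\big(g(\lambda)-g(\lambda t)\big)\lambda^2\big[k_n(\lambda-\lambda t)+k_n(\lambda+\lambda t)\big]\dd t .
\]
Fix $\rho\in(|\alpha_0|,1)$. We have $\lambda^2k_n(\lambda\pm\lambda t)\le C\min(n^2\lambda^2,(1-t)^{-2})$. Using Potter's bounds for $t\le\frac12$ and the bound on $L'$ for $t>\frac12$, we see that the integrand is at most $C\lambda^\epsilon(1+|\log\lambda|)\min(1,n^2\lambda^2)\,t^{-\rho}$ in modulus. So for fixed $A$, the ranges $\lambda<A/n$ and $\lambda>1/A$ contribute $O(\log n)$ to $\Delta_n$.

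When $\lambda\to0$ and $n\lambda\to\infty$, we have $\lambda^\epsilon\to1$. Dominated convergence and the Riemann--Lebesgue lemma give
\[
\frac{G_n(\lambda)}{\log\lambda}\longrightarrow\frac1{4\pi^3}\int_0^1(1-t^{-\alpha_0})(1-t^{\alpha_0})\Big[\frac1{(1-t)^2}+\frac1{(1+t)^2}\Big]\dd t .
\]
After setting $t=e^{-y}$ and integrating by parts, the integral becomes $-2\alpha_0\int_0^\infty\frac{\sinh\alpha_0y}{\sinh y}\dd y=-\pi c_0$. Hence $\Delta_n=-(c_0+o(1))\log^2n/(4\pi^2)$, and \eqref{eq:wh} reads
\[
\PP(\widehat\alpha_n\le\alpha_0+\epsilon)-\Phi(x)=-\frac{c_0+o(1)}{4\pi\sqrt{\mathcal I}}\,\frac{\log^2n}{\sqrt n}\,\varphi(x)+O(n^{-1/2}).
\]
By monotonicity the difference is $O(n^{-1/2})$ for $|x|>\log n$. Take the supremum over $x$.
\end{proof}

\section{Proof of the main result}\label{sec:proofs}
\subsection*{Proof strategy}
By Lemma~\ref{lem:edge}, each distance is determined by the variance and the third cumulant, up to an error governed by the fourth cumulant. We obtain all three from one expansion of
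\[
S_{n,p}=\Tr\big(T_n(f)T_n(g)\big)^p=\frac n\pi\int_{1/n}^\pi(fg)^p+R_{n,p},
\]
where the second equality defines $R_{n,p}$.

\begin{proposition}[Second-chaos representation]
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $T_n(f)^{1/2}T_n(g)T_n(f)^{1/2}$. Then $F_n$ has the law of $2\pi n^{-1/2}\sum_k\mu_k(\xi_k^2-1)$, with $\xi_k$ independent standard normal. Its cumulants of order $p\ge2$ are
\begin{equation}\label{eq:cum}
\kappa_p(F_n)=2^{p-1}(p-1)!\,(2\pi)^pn^{-p/2}S_{n,p}.
\end{equation}
\end{proposition}
\begin{proof}
Write $X=(2\pi T_n(f))^{1/2}\xi$ in law and diagonalize. The $p$th cumulant of $\xi_k^2-1$ is $2^{p-1}(p-1)!$.
\end{proof}

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem \cite[Theorems~1.2.1, 1.5.6, 1.5.11]{BGT}. In particular, for every $\eta>0$,
\begin{equation}\label{eq:potter}
u(y)/u(x)\le C_\eta\max\big\{(y/x)^{-\alpha-\eta},(y/x)^{-\alpha+\eta}\big\},\qquad 0<x,y\le8\pi,
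\end{equation}
and similarly for $v$. Also $f\le Cu$ and $|g|\le Cv$ on $(0,\pi)$.

If $\min(\alpha,\beta)\le-1$, then $d<0$. In that case we replace $u,v$ by $x^{-\alpha'},x^{-\beta'}$, where $\alpha',\beta'\in(-1,1)$, $\alpha'>\alpha$, $\beta'>\beta$ and $\alpha'+\beta'<0$. This increases $\Omega$ by at most a constant factor. It does not affect the statement to be proved, since $w_n^2/n=o(n^{-1/2})$ for both choices. From now on the indices of $u$ and $v$ thus lie in $(-1,1)$.

\subsection{Trace expansion}
We rescale frequencies by $x=n\lambda$. On $(-n\pi,n\pi)$, put
\[
a_n(x)=\frac{f(x/n)}{u(1/n)},\qquad b_n(x)=\frac{g(x/n)}{v(1/n)},\qquad
\Pi_n(x,y)=\frac{\sin((x-y)/2)}{2\pi n\sin((x-y)/(2n))}.
\]
The operator $\Pi_n$ is the orthogonal projection of $L^2(-n\pi,n\pi)$ onto the span of the orthonormal functions $(2\pi n)^{-1/2}e^{\ii(t-(n+1)/2)x/n}$, $1\le t\le n$. In this basis, $\Pi_nh(\cdot/n)\Pi_n$ has matrix $T_n(h)$. For $n=\infty$, put on $\R$
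\[
a_\infty(x)=|x|^{-\alpha},\qquad b_\infty(x)=|x|^{-\beta},\qquad \Pi_\infty(x,y)=\frac{\sin((x-y)/2)}{\pi(x-y)}.
\]
Then $\Pi_\infty$ projects onto the functions whose Fourier transform is supported in $[-\frac12,\frac12]$. In all cases $|\Pi_n(x,y)|\le\Pi_n(x,x)=1/(2\pi)$.

Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\chi_j=\chi(2^{-j}\cdot)$, $\psi_0=\chi_0$ and $\psi_j=\chi_j-\chi_{j-1}$. For $j\ge1$, $\psi_j$ vanishes unless $2^{j-1}<|x|<2^{j+1}$. The functions $\psi_j$ with $j\in J_n:=\{j\ge0:2^{j-1}<n\pi\}$ sum to $1$ on $(-n\pi,n\pi)$.

For $\jj=(j_1,\dots,j_{2p})\in J_n^{2p}$, let $h_i=a_n\psi_{j_i}$ for odd $i$ and $h_i=b_n\psi_{j_i}$ for even $i$. Reading $i$ modulo $2p$, define
\begin{equation}\label{eq:e}
e_n(\jj)=\int\prod_{i=1}^{2p}h_i(x_i)\Pi_n(x_i,x_{i+1})\dd x_1\cdots\dd x_{2p}-\frac1{2\pi}\int_{|x|>1}\prod_{i=1}^{2p}h_i(x)\dd x .
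\end{equation}
We write $M(\jj)=\max_ij_i$ and $D(\jj)=\max_ij_i-\min_ij_i$. By multilinearity,
\begin{equation}\label{eq:Rsum}
R_{n,p}=w_n^p\sum_{\jj}e_n(\jj).
\end{equation}
For $d>0$ we set $\theta_p(\alpha,\beta)=\sum_\jj e_\infty(\jj)$. This series converges absolutely by Lemmas~\ref{lem:pieces} and~\ref{lem:dyadic}. The roughness of the $j$th piece is measured by
\[
\omega_j=1+2^j\int_0^{2^{j-1}}\frac{\Omega(2^{1-j}z)}{(1+z)^2}\dd z .
\]

\begin{proposition}\label{prop:trace}
Assume \eqref{ass:RV} and let $p\ge1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $|R_{n,p}|\le C\sum_{j\in J_n}\omega_j\,w(2^j/n)^p\le Cn\int_{1/n}^\pi w^p$.
\item If $pd\le1$, then both $w_n^p$ and $R_{n,p}$ are $o\big(n\int_{1/n}^\pi w^p\big)$.
\item If $d>0$ and \eqref{ass:H} holds for some $s\ge0$ with $2s>1-pd$, then $R_{n,p}/w_n^p\to\theta_p$.
\item If $d>0$ and $L_f,L_g$ are Lipschitz, then $R_{n,p}/w_n^p=\theta_p+O(n^{-d/2})$.
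\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first inequality follows from \eqref{eq:Rsum} and \eqref{eq:total}, since $W_j=w(2^j/n)/w_n$ there. For the second, use $\omega_j\le C2^j$ (Lemma~\ref{lem:pieces}) and $\sum_{j\in J_n}2^jw(2^j/n)^p\le Cn\int_{1/n}^\pi w^p$, which follows from \eqref{eq:potter}.

(b) By Fatou's lemma, $nw_n^{-p}\int_{1/n}^\pi w^p=\int_1^{n\pi}(w(x/n)/w_n)^p\dd x\to\infty$. Hence any fixed number of terms of the sum in (a) is negligible. For the other terms use $\omega_j=o(2^j)$.

(c) We may take $s<\frac12$, so that $\omega_j\le C2^{(1-2s)j}$. Choose $d'\in(0,d)$ with $pd'>1-2s$. By \eqref{eq:potter}, $W_j\le C2^{-d'j}$ for $j\in J_n$. By \eqref{eq:tail}, the tails of $\sum_\jj|e_n(\jj)|$ are therefore small uniformly in $n$. For fixed $\jj$ we have $e_n(\jj)\to e_\infty(\jj)$ by dominated convergence: $a_n,b_n,\Pi_n$ converge pointwise, the kernels are bounded, and \eqref{eq:potter} provides locally integrable majorants for $a_n$ and $b_n$.

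(d) A Lipschitz slowly varying function has a positive limit at $0$. Hence $u(x)\asymp x^{-\alpha}$, $v(x)\asymp x^{-\beta}$ and $\Omega(t)\le Ct^2$, so that $W_j\asymp2^{-dj}$ and $\omega_j\le C$. By \eqref{eq:tail}, the indices with $2^{M(\jj)}>\sqrt n$ contribute $O(n^{-d/2})$ to both $\sum e_n$ and $\sum e_\infty$.

Now let $M=M(\jj)$ satisfy $2^M\le\sqrt n$, with $n$ large. For $|x|,|y|\le2^{M+1}$, the ratios $a_n/a_\infty$ and $b_n/b_\infty$ are $1+O(2^M/n)$, and $|\Pi_n(x,y)-\Pi_\infty(x,y)|\le C/n$. We use the blocks $K_i$ and the numbers $\zeta_i$, $m(\jj)$ of Lemma~\ref{lem:dyadic} and its proof. Passing from $n$ to $\infty$ in the symbols changes $K_i$ by $O(2^{3M/2}\zeta_i/n)$ in Hilbert--Schmidt norm, by \eqref{eq:blocks}. Doing so in the kernel changes it by at most $Cn^{-1}(\|h_i\|_1\|h_{i+1}\|_1)^{1/2}\le C2^M\zeta_i/n$.

Replace the blocks one at a time, bounding one further block in Hilbert--Schmidt norm and the rest in operator norm. The first term of \eqref{eq:e} changes by $O(2^{2M}m(\jj)/n)$. So does the second, by \eqref{eq:crude}. Finally, \eqref{eq:tail} bounds the total change by $Cn^{-1}\sum_{2^M\le\sqrt n}2^{(2-d)M}\le Cn^{-d/2}$.
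\end{proof}

\begin{remark}\label{rem:env}
The proof of (a) uses only the bounds $f\le Cu$ and $|g|\le Cv$, inequality \eqref{eq:potter}, and a bound on $\Omega$. So (a) holds uniformly over any family of even symbols with common envelopes $u=x^{-\alpha'}$, $v=x^{-\beta'}$, where $|\alpha'|,|\beta'|<1$, and with common constants in \eqref{ass:H}.
\end{remark}

\subsection{Variance control}
\begin{proposition}\label{prop:var}
Under \eqref{ass:RV}, $V_n\sim\sigma_n^2$. Under the assumptions of Theorem~\ref{thm:main}\textup{(ii)},
\[
V_n-\sigma_0^2=(1+o(1))\delta_n+o\big(n^{-1/2}+w_n^2/n\big).
\]
If $0<d<\frac12$ and $L_f,L_g$ are Lipschitz, then $V_n-\sigma_0^2=8\pi^2\tau_2w_n^2/n+O(n^{3d/2-1})$.
\end{proposition}

\begin{proof}
By \eqref{eq:cum}, $V_n=\sigma_n^2+8\pi^2R_{n,2}/n$. For large $n$ we have
\begin{equation}\label{eq:w2}
\int_{1/n}^\pi w^2\le C\sigma_n^2,
\end{equation}
because the left side is bounded if $d<\frac12$, while $w=fg$ near $0$ if $d=\frac12$. So Proposition~\ref{prop:trace}(b) gives $V_n\sim\sigma_n^2$.

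Let $d<\frac14$. We may take $s\in(\frac14,\frac12)$. Choose $d'\in(0,\frac14)$ with $w(x)\le Cx^{-d'}$. By Proposition~\ref{prop:trace}(a),
\[
|R_{n,2}|\le Cn^{2d'}\sum_{j\in J_n}2^{(1-2s-2d')j}\le C(n^{2d'}+n^{1-2s})\log n=o(\sqrt n).
\]
Also $\sigma_0^2-\sigma_n^2=O(n^{2d'-1})=o(n^{-1/2})$.

Let $d\ge\frac14$. Then $2s>1-2d$, and Proposition~\ref{prop:trace}(c) gives
\begin{equation}\label{eq:Vexp}
V_n-\sigma_0^2=\frac{8\pi^2w_n^2}{n}\Big(\theta_2+o(1)-\frac1\pi\int_0^1(a_nb_n)^2\Big).
\end{equation}
If $d<\frac12$, the integral tends to $1/(1-2d)$, so the bracket tends to $\tau_2$ by Lemma~\ref{lem:const}. If $d=\frac12$, the integral tends to infinity by Fatou's lemma, so $V_n-\sigma_0^2\sim\sigma_n^2-\sigma_0^2$.

In the Lipschitz case, \eqref{eq:Vexp} holds for all $d\in(0,\frac12)$ with $O(n^{-d/2})$ in place of $o(1)$, by Proposition~\ref{prop:trace}(d). The integral is then $1/(1-2d)+O(1/n)$.
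\end{proof}

\subsection{Third and fourth cumulants}
\begin{proposition}\label{prop:cum}
Assume \eqref{ass:RV} and put $\ell_n=n^{-1/2}+|\gamma_n|$. Then $\kappa_3(F_n)=\gamma_n+o(\ell_n)$ and $\kappa_4(F_n)=o(\sigma_n\ell_n)$.
\end{proposition}

\begin{proof}
We first note that
\begin{equation}\label{eq:w3}
n^{-1/2}\int_{1/n}^\pi w^3\le C\ell_n .
\end{equation}
For $d<\frac13$ the integral is bounded. For $d=\frac13$ it differs from $\int_{1/n}^\pi(fg)^3$ by $O(1)$. For $d>\frac13$, both integrals are equivalent to $w_n^3/((3d-1)n)$ by Karamata's theorem, and $\tau_3>0$.

By \eqref{eq:cum}, $\kappa_3(F_n)=64\pi^3n^{-3/2}S_{n,3}$. For $d\le\frac13$, the first claim follows from Proposition~\ref{prop:trace}(b) and \eqref{eq:w3}. For $d>\frac13$, Proposition~\ref{prop:trace}(c) applies with $s=0$. It gives $S_{n,3}/w_n^3\to\theta_3+1/(\pi(3d-1))$, which equals $\tau_3$ by Lemma~\ref{lem:const}.

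By Proposition~\ref{prop:trace}(a) and \eqref{eq:w3},
\[
\kappa_4(F_n)\le\frac Cn\int_{1/n}^\pi w^4\le C\ell_n\,n^{-1/2}\sup_{[1/n,\pi]}w .
\]
If $d<\frac12$, the supremum is $o(\sqrt n)$. If $d=\frac12$, it is $O(w_n)$, and $w_n^2=o(n\sigma_n^2)$ by Proposition~\ref{prop:trace}(b) and \eqref{eq:w2}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(i) Apply Lemma~\ref{lem:edge} to $G=F_n/\sqrt{V_n}$. By Propositions~\ref{prop:var} and~\ref{prop:cum}, $\kappa_3(G)=\gamma_n/\sigma_n^3+o(\ell_n/\sigma_n^3)$ and $\kappa_4(G)=o(\ell_n/\sigma_n^3)$. Since $\sigma_n$ is bounded away from $0$ for large $n$, the claim follows.

(ii) Whenever $\sigma_0<\infty$ we have $V_n\to\sigma_0^2$, and the same lemma applied to $F_n/\sigma_0$ gives
\begin{equation}\label{eq:master}
d_*(F_n/\sigma_0,N)=\Ed_*\Big(\frac{V_n-\sigma_0^2}{\sigma_0^2},\frac{\gamma_n}{\sigma_0^3}\Big)+o\big(|V_n-\sigma_0^2|+\ell_n\big).
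\end{equation}
Insert Proposition~\ref{prop:var} and recall that $\Ed_*$ is a norm. To deduce \eqref{eq:low} and \eqref{eq:high}, use $d_W(F_n,Z)=\sigma_0d_W(F_n/\sigma_0,N)$, the values $\Ed_W(1,0)=1/\sqrt{2\pi}$ and $\Ed_W(0,1)=2/(3\sqrt{2\pi e})$, and the fact that $\ell_n=o(w_n^2/n)$ for $\frac14<d<\frac12$.

(iii) The sign of $\tau_2$ is given by Lemma~\ref{lem:sign}. If $\tau_2=0$ and $L_f,L_g$ are Lipschitz, then $V_n-\sigma_0^2=O(n^{3d/2-1})$. The order of $\ell_n$ is $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{3d-3/2}$ according as $d<\frac13$, $d=\frac13$ or $d>\frac13$. In each case $n^{3d/2-1}=o(\ell_n)$, and \eqref{eq:master} gives the claim.

(iv) Take $g\equiv1$ and $f=f_0+h$, where
\[
f_0(\lambda)=|\lambda|^{-d},\qquad h(\lambda)=(1-\cos\lambda)\sum_{m\ge2}2^{-ms}\big(1+\cos(2^m\lambda)\big).
\]
The series is a Weierstrass function, H\"older continuous of order $s$. Hence $L_f\to1$ at $0$, and $|h(\lambda+z)-h(\lambda)|\le Cx^2(z/x)^s$ for $\lambda\in[x,2x]$ and $0<z\le x$. So \eqref{ass:RV} and \eqref{ass:H} hold.

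Introduce the seminorm $\|f\|_{(n)}=\big(\sum_k\min(|k|,n)\widehat f(k)^2\big)^{1/2}$. Since $g\equiv1$, Parseval's identity gives $\sigma_0^2-V_n=8\pi^2\|f\|_{(n)}^2/n$. For $|k|\ge2$, the coefficient $\widehat h(k)$ equals $2^{-ms-1}$ if $|k|=2^m$ and $-2^{-ms-2}$ if $|k|=2^m\pm1$, where $m\ge2$, and it vanishes otherwise. Thus $\|h\|_{(n)}^2\asymp n^{1-2s}$. Proposition~\ref{prop:var} applied to $(f_0,1)$ gives $\|f_0\|_{(n)}^2=O(n^{1/2}+n^{2d})=o(n^{1-2s})$. Hence $\sigma_0^2-V_n\asymp n^{-2s}$. As $\ell_n=O(n^{-1/2}+n^{2d-1})=o(n^{-2s})$, the claim follows from \eqref{eq:master}.
\end{proof}

\section{Technical lemmas}\label{sec:tech}
In the first three lemmas $n\le\infty$, and constants do not depend on $n$. We write $\|\cdot\|_{S_r}$ for Schatten norms and refer to \cite{Simon} for their basic properties. For a bounded integrable function $h$ on $(-n\pi,n\pi)$, set $[h]=\|(1-\Pi_n)h\Pi_n\|_\HS$. The trace inequality below is the classical semi-commutator estimate for Toeplitz operators; compare Widom \cite{Widom}.

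\begin{lemma}[Kernel and commutator bounds]\label{lem:kernel}
We have $|\Pi_n(x,y)|\le C/(1+\big||x|-|y|\big|)$ and, for even $h$,
\begin{equation}\label{eq:semi}
[h]^2\le C\int_0^\infty\frac1{(1+z)^2}\int_{0<x<n\pi-z}|h(x+z)-h(x)|^2\dd x\dd z .
\end{equation}
If $h_1,\dots,h_m$ are integrable, with $\|h_i\|_\infty\le1$ and $[h_i]\le\eta$, then
\begin{equation}\label{eq:widom}
\Big|\Tr(\Pi_nh_1\Pi_nh_2\cdots\Pi_nh_m\Pi_n)-\frac1{2\pi}\int h_1\cdots h_m\Big|\le m^2\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
For finite $n$, the distance from $x-y$ to $2\pi n\mathbb Z$ is at least $\big||x|-|y|\big|$. This gives the kernel bound, which is clear for $n=\infty$. Since $\int\Pi_n(x,y)^2\dd y=\Pi_n(x,x)$,
\[
[h]^2=\|h\Pi_n\|_\HS^2-\|\Pi_nh\Pi_n\|_\HS^2=\frac12\iint|h(x)-h(y)|^2\,\Pi_n(x,y)^2\dd x\dd y .
\]
This proves \eqref{eq:semi}. It also shows that $[\bar h]=[h]$, and that $H_i=h_1\cdots h_i$ satisfies $[H_i]\le i\eta$. Therefore
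\[
\Pi_nH_{i+1}\Pi_n-\Pi_nH_i\Pi_nh_{i+1}\Pi_n=\Pi_nH_i(1-\Pi_n)h_{i+1}\Pi_n
\]
has trace norm at most $i\eta^2$. Telescope over $i<m$ and use $\Tr(\Pi_nH_m\Pi_n)=\frac1{2\pi}\int H_m$.
\end{proof}

For finite $n$, put $A_j=u(2^j/n)/u(1/n)$ and $B_j=v(2^j/n)/v(1/n)$. For $n=\infty$ we allow complex exponents in the convex domain
\[
\mathcal D=\{(\alpha,\beta)\in\mathbb C^2:\ \Re\alpha<1,\ \Re\beta<1,\ \Re(\alpha+\beta)>0\},
\]
with no upper restriction on $d$, and we put $A_j=2^{-j\Re\alpha}$, $B_j=2^{-j\Re\beta}$ and $\omega_j=1$. In both cases $W_j=A_jB_j$.

\begin{lemma}[Dyadic pieces]\label{lem:pieces}
There is $\rho\in(0,1)$ such that, for $j,k\in J_n$,
\begin{gather*}
A_k\le C2^{\rho|j-k|}A_j,\qquad \|a_n\psi_j\|_1\le C2^jA_j,\qquad \sup_{|x|\ge1}|a_n\psi_j|\le CA_j,\\
[a_n\psi_j]^2\le C\omega_jA_j^2\qquad(j\ge1),
\end{gather*}
and likewise for $b_n$ and $B_j$. For $n=\infty$ the constants are locally uniform on $\mathcal D$. Moreover $\omega_j=o(2^j)$. Under \eqref{ass:H}, $\omega_j\le C2^{(1-2s)j}$ if $s<\frac12$, and $\omega_j\le C$ if $s=1$.
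\end{lemma}

\begin{proof}
The first three bounds follow from \eqref{eq:potter}, because the index of $u$ lies in $(-1,1)$. For the fourth we use \eqref{eq:semi}. When $z>2^{j-1}$ the inner integral is at most $C2^jA_j^2$, so this range contributes $O(A_j^2)$. When $z\le2^{j-1}$, write the increment of $a_n\psi_j$ as
\[
\psi_j(x)\big(a_n(x+z)-a_n(x)\big)+a_n(x+z)\big(\psi_j(x+z)-\psi_j(x)\big).
\]
The first term has squared $L^2$ norm at most $C2^jA_j^2\,\Omega(2^{1-j}z)$, so it contributes $O(\omega_jA_j^2)$. The second is $O(A_j2^{-j}z)$ and vanishes unless $2^{j-1}\le x+z\le2^{j+2}$, so it contributes $O(A_j^2)$. For $n=\infty$ the same argument applies with $Ct^2$ in place of $\Omega(t)$.

By \eqref{eq:potter}, $\Omega$ is bounded. We claim that $\Omega(t)\to0$ as $t\to0$. As $x\to0$, $f(xy)/f(x)\to y^{-\alpha}$ uniformly for $y\in[1,3]$, and similarly for $g$. So, given $\eta>0$, there is $x_1>0$ such that the part of the supremum with $x\le x_1$ is at most $\eta+Ct^2$. The part with $x>x_1$ tends to $0$ by continuity of translations in $L^2$. This proves the claim, and $\omega_j=o(2^j)$ follows by dominated convergence. The last two bounds follow by inserting \eqref{ass:H} in the definition of $\omega_j$.
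\end{proof}

The next lemma treats comparable and widely separated frequencies differently, an idea already used in \cite{FT,Tak}. Here Hilbert--Schmidt bounds take the place of power counting, and this is what avoids the loss of $n^\eta$.

\begin{lemma}[Dyadic trace estimate]\label{lem:dyadic}
We have
\begin{equation}\label{eq:total}
\sum_\jj|e_n(\jj)|\le C\sum_{j\in J_n}\omega_jW_j^p .
\end{equation}
Let $m(\jj)=2^{-(1-\rho)D(\jj)}\prod_{i=1}^{2p}\min(W_{j_i},W_{j_{i+1}})^{1/2}$. If $W_j\le C2^{-d'j}$ and $\omega_j\le C2^{\nu j}$ on $J_n$, with $0\le\nu<pd'$, then
\begin{equation}\label{eq:tail}
\sum_{M(\jj)=M}m(\jj)\le C2^{-d'M},\qquad \sum_{M(\jj)=M}|e_n(\jj)|\le C2^{-M\min(d',\,pd'-\nu)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\jj$, and write $M=M(\jj)$ and $D=D(\jj)$. Let $c_i=A_{j_i}$ for odd $i$ and $c_i=B_{j_i}$ for even $i$, and put
\[
K_i=|h_i|^{1/2}\,\Pi_n\,|h_{i+1}|^{1/2},\qquad \zeta_i=(c_ic_{i+1})^{1/2}\,2^{-|j_i-j_{i+1}|/2}.
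\]
The first term of \eqref{eq:e} equals $\Tr\prod_i(\mathrm{sgn}(h_i)K_i)$. Lemma~\ref{lem:pieces} gives $A_jB_k\le C2^{\rho|j-k|}\min(W_j,W_k)$. Since $\sum_i|j_i-j_{i+1}|\ge2D$, it follows that $\prod_i\zeta_i\le Cm(\jj)$.

We claim that
\begin{equation}\label{eq:blocks}
\|K_i\|_\op\le C\zeta_i,\qquad\|K_i\|_\HS\le C2^{M/2}\zeta_i,\qquad\|K_i\|_\HS\le C\zeta_i\ \text{ if }|j_i-j_{i+1}|\ge3 .
\end{equation}
If $|j_i-j_{i+1}|\ge3$, then $|\Pi_n(x,y)|\le C2^{-\max(j_i,j_{i+1})}$ wherever $h_i(x)h_{i+1}(y)\ne0$, by Lemma~\ref{lem:kernel}. Together with $\|h_i\|_1\le C2^{j_i}c_i$, this gives the third bound, hence the other two. If $|j_i-j_{i+1}|\le2$, factor $K_i=(|h_i|^{1/2}\Pi_n)(\Pi_n|h_{i+1}|^{1/2})$ and use
\[
\||h_i|^{1/2}\Pi_n\|_\HS^2=\|h_i\|_1/(2\pi)\le C2^{j_i}c_i,\qquad \||h_i|^{1/2}\Pi_n\|_\op^2\le Cc_i .
\]
The last inequality follows from $\|h_i\|_\infty\le Cc_i$ if $j_i\ge1$, and from the preceding one if $j_i=0$. This proves \eqref{eq:blocks}.

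The product $\prod_ih_i$ vanishes unless $D\le1$. Using \eqref{eq:blocks} and Lemma~\ref{lem:pieces}, we conclude that
\begin{equation}\label{eq:crude}
\text{each of the two terms of \eqref{eq:e} is }O(2^Mm(\jj)).
\end{equation}
We now distinguish three cases.
\begin{itemize}[leftmargin=*]
\item Let $D\ge4p$. Each of the two arcs of the cycle joining a smallest index to a largest one has fewer than $2p$ steps, so it contains a step of size at least $3$. Bound these two blocks in Hilbert--Schmidt norm and the others in operator norm. The second term of \eqref{eq:e} vanishes, so $|e_n(\jj)|\le Cm(\jj)$.
\item Let $D<4p$ and $\min_ij_i=0$. Then $M<4p$, and \eqref{eq:crude} gives $|e_n(\jj)|\le Cm(\jj)$.
\item Let $D<4p$ and $\min_ij_i\ge1$. Then all $h_i$ are bounded and supported in $\{|x|\ge1\}$. Applying \eqref{eq:widom} to the functions $h_i/(Cc_i)$ gives $|e_n(\jj)|\le C\max_i\omega_{j_i}\prod_kc_k$. Here $\prod_kc_k\le CW_{j_i}^p$ for every $i$.
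\end{itemize}
Thus, in all cases,
\[
|e_n(\jj)|\le Cm(\jj)+C\,\mathbf 1_{\{D<4p\}}\sum_i\omega_{j_i}W_{j_i}^p .
\]
There are at most $(2D+1)^{2p-1}$ multi-indices with one prescribed entry and a prescribed value of $D$. Since $m(\jj)\le2^{-(1-\rho)D}\sum_iW_{j_i}^p$, summation gives \eqref{eq:total}. If $W_j\le C2^{-d'j}$, the two factors adjacent to a largest index show that $m(\jj)\le C2^{-(1-\rho)D}2^{-d'M}$, and \eqref{eq:tail} follows in the same way.
\end{proof}

\begin{lemma}[Evaluation of the constants]\label{lem:const}
For real $\alpha,\beta<1$,
\[
\theta_3+\frac1{\pi(3d-1)}=\tau_3\in(0,\infty)\quad\text{if }d>\tfrac13,\qquad
\theta_2+\frac1{\pi(2d-1)}=\tau_2\quad\text{if }0<d<\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $K^{(M)}=(\chi_Ma_\infty)^{1/2}\,\Pi_\infty\,(\chi_Mb_\infty)^{1/2}$, a Hilbert--Schmidt operator. Summing \eqref{eq:e} over $M(\jj)\le M$ gives, for real $(\alpha,\beta)\in\mathcal D$,
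\begin{equation}\label{eq:theta}
\theta_p=\lim_{M\to\infty}\Big(\|K^{(M)}\|_{S_{2p}}^{2p}-\frac1\pi\int_1^\infty\chi_M(x)^{2p}x^{-pd}\dd x\Big).
\end{equation}
If $pd>1$, it follows that $\|K^{(M)}\|_{S_{2p}}^{2p}\to\theta_p+1/(\pi(pd-1))$.

Let $p=3$ and $d>\frac13$. On two given compactly supported functions, the sesquilinear forms of $K^{(M)}$ and $K$ agree for large $M$. As the $K^{(M)}$ are bounded in $S_6$, the operator $K$ is their weak limit, and $\|K\|_{S_6}\le\lim\|K^{(M)}\|_{S_6}$. The reverse inequality holds because $K^{(M)}=\chi_M^{1/2}K\chi_M^{1/2}$. Since $K\ne0$, the first assertion follows.

Let $p=2$, and suppose first that $\alpha,\beta\in(\frac12,1)$. For $h\in L^1(\R)$, the Fourier transform turns $\Pi_\infty h\Pi_\infty$ into the operator on $L^2(-\frac12,\frac12)$ with kernel $\frac1{2\pi}\int h(x)e^{-\ii(t-t')x}\dd x$. Take $h=\chi_Ma_\infty$. Since $(1-\chi_M)a_\infty\to0$ in $L^2(\R)$, these kernels converge in $L^2$ to $|t-t'|^{\alpha-1}/(2\Gamma(\alpha)\cos(\pi\alpha/2))$. The same applies to $b_\infty$. Hence
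\begin{equation}\label{eq:thetaY}
\theta_2+\frac1{\pi(2d-1)}=\frac{Y(\alpha,\beta)}{16\,\Gamma(\alpha)^2\Gamma(\beta)^2\cos^2(\pi\alpha/2)\cos^2(\pi\beta/2)},
\end{equation}
where
\[
Y(\alpha,\beta)=\int_{[0,1]^4}\big(|t_1-t_2||t_3-t_4|\big)^{\alpha-1}\big(|t_2-t_3||t_4-t_1|\big)^{\beta-1}\dd t .
\]

We compute $Y$ for $\alpha,\beta\in(\frac12,1]$. Order the four points and write the consecutive gaps as $ry$, $r(1-y-z)$, $rz$, where $0<r<1$ and $(y,z)$ lies in the triangle $\mathcal T=\{y,z>0,\ y+z<1\}$. The three pairings of the points give the products of distances $r^2P_1$, $r^2P_2$, $r^2P_3$, with
\[
P_1=yz,\qquad P_2=1-y-z,\qquad P_3=(1-y)(1-z).
\]
Each ordered pair of distinct pairings arises from $4$ of the $24$ orderings. The integral in $r$ is $\int_0^1(1-r)r^{2d-2}\dd r=1/(2d(2d-1))$. So
\[
Y=\frac2{d(2d-1)}\sum_{i\ne k}Y_{ik},\qquad Y_{ik}=\int_{\mathcal T}P_i^{\alpha-1}P_k^{\beta-1}\dd y\dd z .
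\]
Dirichlet's integral gives $Y_{12}=\Gamma(\alpha)^2\Gamma(\beta)/\Gamma(d+\alpha)$. After the change $(y,z)\mapsto(1-y,1-z)$ in $Y_{31}$, the sum $Y_{13}+Y_{31}$ becomes an integral over the unit square, equal to $\Gamma(\alpha)^2\Gamma(\beta)^2/\Gamma(d)^2$. With $x=1-y$ and $z=xt$, the binomial series gives
\[
Y_{23}=\int_0^1\!\!\int_0^1x^{d-1}(1-t)^{\alpha-1}(1-xt)^{\beta-1}\dd x\dd t=\sum_{k\ge0}\frac{\Gamma(\alpha)\,(1-\beta)_k}{(d+k)\Gamma(\alpha+k+1)} .
\]
Exchanging $\alpha$ and $\beta$ gives $Y_{21}$ and $Y_{32}$. Altogether,
\begin{equation}\label{eq:Y}
Y(\alpha,\beta)=\frac{2\,\Gamma(\alpha)^2\Gamma(\beta)^2}{d(2d-1)}\,\Lambda(\alpha,\beta).
\end{equation}

By \eqref{eq:thetaY} and \eqref{eq:Y}, the identity
\[
(2d-1)\theta_2+\frac1\pi=\frac{\Lambda(\alpha,\beta)}{8d\cos^2(\pi\alpha/2)\cos^2(\pi\beta/2)}
\]
holds on $(\frac12,1)^2$. Each $e_\infty(\jj)$ is holomorphic on $\mathcal D$, and the series defining $\theta_2$ converges locally uniformly by \eqref{eq:tail}. The terms of the series in $U$ are $O(k^{-1-\Re d})$ locally uniformly, so $\Lambda$ is holomorphic on $\{\Re d>0\}$. The cosines do not vanish on $\mathcal D$, where $|\Re\alpha|,|\Re\beta|<1$. The identity therefore extends to the connected set $\mathcal D$, and this proves the second assertion.
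\end{proof}

\begin{lemma}[Sign of $\tau_2$]\label{lem:sign}
Fix $d\in(0,\frac12)$. The function $\alpha\mapsto\tau_2(\alpha,d-\alpha)$ on $(d-1,1)$ is convex and symmetric about $d/2$. It is negative on $[0,d]$ and tends to $+\infty$ as $\alpha\uparrow1$. Consequently it has exactly one zero $\alpha_c(d)$ in $[d/2,1)$, this zero lies in $(d,1)$, and the sign changes there.
\end{lemma}

\begin{proof}
The map $z\mapsto|x|^{-z/2}\chi_M^{1/2}\Pi_\infty\chi_M^{1/2}|x|^{-(d-z)/2}$ is holomorphic on the strip $d-1<\Re z<1$, with values in the Hilbert--Schmidt operators. Its $S_4$ norm depends only on $\Re z$, because multiplication by $|x|^{\ii t}$ is unitary. By the three lines theorem, $\|K^{(M)}\|_{S_4}^4$ is log-convex in $\alpha$, hence convex. The integral subtracted in \eqref{eq:theta} depends on $(\alpha,\beta)$ only through $d$. So $\theta_2$ and $\tau_2$ are convex in $\alpha$.

Symmetry is clear from \eqref{eq:tau2}. For $\alpha,\beta\ge0$ we have $\Lambda\ge\Gamma(d)^{-2}>0$, so $\tau_2<0$. Finally, for $\beta\in(\frac12,1)$,
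\[
Y(1,\beta)=\Big(\int_{[0,1]^2}|t-t'|^{\beta-1}\dd t\dd t'\Big)^2=\frac4{\beta^2(\beta+1)^2}.
\]
By \eqref{eq:Y} and analytic continuation, $\Lambda(1,d-1)=2d(2d-1)/\Gamma(d+1)^2$ for all $d>0$. This is negative for $d<\frac12$. Since $\cos(\pi\alpha/2)\to0$ as $\alpha\uparrow1$, formula \eqref{eq:tau2} shows that $\tau_2\to+\infty$.
\end{proof}

Edgeworth expansions on Wiener chaos are known; see \cite{NP09,MPS}. We include a short proof of the version used above, which allows the variance to differ from $1$.

\begin{lemma}[One-term Edgeworth expansion]\label{lem:edge}
Let $G=\sum_kc_k(\xi_k^2-1)$ be a finite sum with real coefficients. Put $\delta=\Var(G)-1$ and $\gamma=\kappa_3(G)$, and assume $|\delta|\le\frac12$. Then, with an absolute constant $C$,
\[
\big|d_*(G,N)-\Ed_*(\delta,\gamma)\big|\le C\big(\delta^2+\kappa_4(G)\big).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\delta^2+\kappa_4(G)$. We have $\frac14\le\sum c_k^2\le\frac34$, $\gamma=8\sum c_k^3$ and $\kappa_4(G)=48\sum c_k^4$. Hence $\gamma^2\le\kappa_4(G)$, and both $\varepsilon$ and the left side of the claim are bounded. We may therefore assume that $\max_kc_k^2\le1/160$, since otherwise $\varepsilon$ is bounded below. Concavity of the logarithm then gives
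\[
|\E e^{\ii tG}|=\prod_k(1+4t^2c_k^2)^{-1/4}\le(1+t^2/40)^{-10}.
\]

Write $\E e^{\ii tG}=e^{-t^2/2+\eta(t)}$, where $\eta(t)=\frac\delta2(\ii t)^2+\frac\gamma6(\ii t)^3+\eta_4(t)$. The fourth derivative of $\eta$ is $48\sum_kc_k^4(1-2\ii tc_k)^{-4}$, which is bounded by $\kappa_4(G)$. For $m\le2$, Taylor's formula gives $|\eta_4^{(m)}(t)|\le C\varepsilon(1+|t|)^4$ and $|\eta^{(m)}(t)|\le C\sqrt\varepsilon(1+|t|)^4$. Consider
\begin{align*}
R(t)&:=\E e^{\ii tG}-e^{-t^2/2}\Big(1+\frac\delta2(\ii t)^2+\frac\gamma6(\ii t)^3\Big)\\
&\phantom{:}=e^{-t^2/2}\eta_4(t)+\eta(t)^2\int_0^1(1-y)\,e^{-t^2/2+y\eta(t)}\dd y .
\end{align*}
The last exponential has modulus $|\E e^{\ii tG}|^ye^{-(1-y)t^2/2}\le C(1+|t|)^{-20}$. Hence $|R^{(m)}(t)|\le C\varepsilon(1+|t|)^{-4}$ for $m\le2$.

It follows that $G$ has density $\varphi-q'+r$, where $r$ is the inverse Fourier transform of $R$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
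\[
\int(1+|x|)|r(x)|\dd x\le C\|(1+x^2)r\|_{L^2}\le C\varepsilon .
\]
This settles the cases $d_\TV$ and $d_\Kol$. For the Wasserstein distance, use $d_W(G,N)=\int|\PP(G\le x)-\Phi(x)|\dd x$. Since $\int r=0$, we have $\int\big|\int_{-\infty}^xr\big|\dd x\le\int|x||r(x)|\dd x\le C\varepsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} D. W. K. Andrews and O. Lieberman, \emph{Valid Edgeworth expansions for the Whittle maximum likelihood estimator for stationary long-memory Gaussian time series}, Econometric Theory \textbf{21} (2005), 710--734.

\bibitem{Avram} F. Avram, \emph{On bilinear forms in Gaussian random variables and Toeplitz matrices}, Probab. Theory Related Fields \textbf{79} (1988), 37--45.

\bibitem{BBE} S. Ben Hariz, D.-Q. Bui, and Y. Esstafa, \emph{Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem}, arXiv:2604.00642 (2026).

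\bibitem{BBNP} H. Bierm\'e, A. Bonami, I. Nourdin, and G. Peccati, \emph{Optimal Berry--Esseen rates on the Wiener space: the barrier of third and fourth cumulants}, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{9} (2012), 473--500.

\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular variation}, Cambridge University Press, 1987.

\bibitem{EV} K. Es-Sebaiy and F. Viens, \emph{Optimal rates for parameter estimation of stationary Gaussian processes}, arXiv:1603.04542 (2016).

\bibitem{FT} R. Fox and M. S. Taqqu, \emph{Central limit theorems for quadratic forms in random variables having long-range dependence}, Probab. Theory Related Fields \textbf{74} (1987), 213--240.

\bibitem{GS} M. S. Ginovyan and A. A. Sahakyan, \emph{On the central limit theorem for Toeplitz quadratic forms of stationary sequences}, Teor. Veroyatnost. i Primenen. \textbf{49} (2004), 653--671.

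\bibitem{GST} M. S. Ginovyan, A. A. Sahakyan, and M. S. Taqqu, \emph{The trace problem for Toeplitz matrices and operators and its impact in probability}, Probab. Surv. \textbf{11} (2014), 393--440.

\bibitem{GiS} L. Giraitis and D. Surgailis, \emph{A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate}, Probab. Theory Related Fields \textbf{86} (1990), 87--104.

\bibitem{LP04} O. Lieberman and P. C. B. Phillips, \emph{Error bounds and asymptotic expansions for Toeplitz product functionals of unbounded spectra}, J. Time Ser. Anal. \textbf{25} (2004), 733--753.

\bibitem{LP05} O. Lieberman and P. C. B. Phillips, \emph{Expansions for approximate maximum likelihood estimators of the fractional difference parameter}, Econom. J. \textbf{8} (2005), 367--379.

\bibitem{MPS} P. Mansanarez, G. Poly, and Y. Swan, \emph{Edgeworth expansion on Wiener chaos}, arXiv:2510.14002 (2025).

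\bibitem{NV} L. Neufcourt and F. Viens, \emph{A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences}, arXiv:1603.00365 (2016).

\bibitem{NP09} I. Nourdin and G. Peccati, \emph{Stein's method and exact Berry--Esseen asymptotics for functionals of Gaussian fields}, Ann. Probab. \textbf{37} (2009), 2231--2261.

\bibitem{NP15} I. Nourdin and G. Peccati, \emph{The optimal fourth moment theorem}, Proc. Amer. Math. Soc. \textbf{143} (2015), 3123--3133.

\bibitem{Simon} B. Simon, \emph{Trace ideals and their applications}, 2nd ed., American Mathematical Society, 2005.

\bibitem{Tak} T. Takabatake, \emph{Note on error bound for trace approximation of products of Toeplitz matrices}, arXiv:2209.01616 (2022).

\bibitem{TT} N. Terrin and M. S. Taqqu, \emph{A noncentral limit theorem for quadratic forms of Gaussian stationary sequences}, J. Theoret. Probab. \textbf{3} (1990), 449--475.

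\bibitem{Widom} H. Widom, \emph{Asymptotic behavior of block Toeplitz matrices and determinants. II}, Adv. Math. \textbf{21} (1976), 1--29.

\end{thebibliography}

\end{document}
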